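\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon_M}

\title{A scalar proof of forward stability for polynomial roots\\
computed from an arrowhead matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In (Jakov\v{c}evi\'{c} Stor, Slapni\v{c}ar, 2015), the roots of a polynomial
of degree $n$ with real simple roots are computed as the eigenvalues of an
arrowhead matrix, and their relative errors are bounded by $O(n^{3/2})$ times
the machine precision. We derive this bound by comparing two sums of positive
numbers term by term. The proof needs neither matrix perturbation theory nor an
external analysis of bisection, and it lowers the factor to $O(n)$. The
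original proof rests on two conditions which are missing from the statement of
the theorem. We obtain the original constants under a weaker condition, and we
show by examples that neither of the two can simply be omitted.
\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

The roots of a polynomial can be very sensitive to its coefficients, even when
they are real and well separated, as Wilkinson's polynomial
$(x-1)(x-2)\cdots(x-20)$ shows. One way around this difficulty is to pass, in
higher precision, to a better representation of the polynomial, and then to
iterate in standard precision. A suitable representation was found by Fiedler.
We state it in the case that we need.

\begin{theorem}\cite[Theorem 3]{Fie90}\label{T1}
Let $u(x)=\sum_{k=0}^n a_kx^{n-k}$, where $a_0=1$ and $n\geq2$, have real roots
$\lambda_1,\ldots,\lambda_n$, and let
$\lambda_1>d_1>\lambda_2>\cdots>d_{n-1}>\lambda_n$. Put
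\begin{equation}\label{data}
v(x)=\prod_{j=1}^{n-1}(x-d_j),\qquad
\alpha=-a_1-\sum_{j=1}^{n-1}d_j,\qquad
\zeta_j=\sqrt{-\frac{u(d_j)}{v'(d_j)}}.
\end{equation}
Then all $\zeta_j$ are positive, and
\begin{equation}\label{pf}
\frac{u(x)}{v(x)}=x-\alpha+\sum_{j=1}^{n-1}\frac{\zeta_j^2}{d_j-x}.
\end{equation}
\end{theorem}

Indeed, $u(d_j)$ and $-v'(d_j)$ both have the sign $(-1)^j$, and (\ref{pf}) is
the partial fraction expansion of $u/v$. In the language of matrices, the roots
of $u$ are the eigenvalues of
\[
A=\begin{bmatrix}D&z\\ z^T&\alpha\end{bmatrix},\qquad
D=\mathrm{diag}(d_1,\ldots,d_{n-1}),\qquad
z=\begin{bmatrix}\zeta_1&\cdots&\zeta_{n-1}\end{bmatrix}^T.
\]

In \cite{JS15}, Jakov\v{c}evi\'{c} Stor and Slapni\v{c}ar form $A$ in doubled
precision and apply to it the shift-and-invert method of \cite{JSB15}. A root
is obtained as $\lambda=d_i+\mu$, where $d_i$ is the nearest pole and
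$\nu=1/\mu$ is an extreme eigenvalue of $A_i^{-1}=(A-d_iI)^{-1}$, found by
bisection. Their main result, \cite[Theorem 2]{JS15}, bounds the relative error
of the computed root. Its proof estimates the entries of the computed inverse,
passes from the entries to an eigenvalue by \cite[Theorems 5 and 6]{JSB15}, and
adds the bisection error from O'Leary and Stewart \cite[\S3.1]{OS90}. The
related analysis in \cite{JSB15b} follows the same route.

That proof requires
\begin{equation}\label{C}
|\nu|=\|A_i^{-1}\|_2\qquad\mbox{and}\qquad |d_i|+|\mu|\leq3|\lambda|.
\end{equation}
The first condition is a hypothesis of the two theorems cited from
\cite{JSB15}, and the second is the source of the factor $3$ in the final bound
(see \cite[Theorems 1 and 2]{JSB15}). They are not repeated in
\cite[Theorem 2]{JS15}, but they must be read as part of it: if either is
omitted, the theorem is false.

In this paper we prove a bound for every nonzero root, which contains
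\cite[Theorem 2]{JS15}, with its original constants, whenever (\ref{C}) holds.
After the usual count of rounding errors, the proof consists of one
observation. In the equation satisfied by $\nu$, all terms of the sum have the
same sign. When the test point of bisection moves slightly away from $\nu$, each
term changes by more than its own rounding error, and all terms change in the
same direction. Hence bisection makes the right decision. This replaces both
the eigenvalue perturbation bound and the separate bound for bisection.

The counts in Sections \ref{sec:A} and \ref{sec:Ai} are condensed from those in
\cite{JS15}. Charging the errors in a secular function to its coefficients is a
standard device, see \cite{OS90}. The comparison itself is a scalar relative of
the monotonicity argument by which small relative changes in a nonnegative
matrix are shown to cause a small relative change in its Perron root, see
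\cite{EKNX93}.

Section \ref{sec:alg} recalls the algorithm in scalar form. Section
\ref{sec:acc} treats the errors in $A$, in $A_i^{-1}$ and in the roots, in this
order. Section \ref{sec:ex} gives the two counterexamples to the theorem
without (\ref{C}).

\section{The algorithm}\label{sec:alg}

Fix a root $\lambda$ and a pole $d_i$ adjacent to it, and put $\mu=\lambda-d_i$
and $\nu=1/\mu$. The algorithm aims at the nearest pole, but our analysis holds
for either neighbour. Define
\begin{equation}\label{pw}
p_i=0,\quad w_i=\frac1{\zeta_i},\qquad
p_j=\frac1{d_j-d_i},\quad w_j=\frac{-\zeta_j}{(d_j-d_i)\zeta_i}
\quad(1\leq j\leq n-1,\ j\neq i),
\end{equation}
\begin{equation}\label{b}
p_0=b=\frac1{\zeta_i^2}\bigg(d_i-\alpha+\sum_{j\neq i}
\frac{\zeta_j^2}{d_j-d_i}\bigg).
\end{equation}
The $p_j$ are the diagonal entries of $A_i^{-1}$, and the $w_j$ are its nonzero
off-diagonal entries \cite[\S2]{JSB15}. Set $x=\lambda$ in (\ref{pf}), use
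\[
\frac1{d_i-\lambda}=-\nu,\qquad
\frac1{d_j-\lambda}=p_j+\frac{p_j^2}{\nu-p_j}\quad(j\neq i),
\]
and divide by $\zeta_i^2$. The result is the secular equation
\begin{equation}\label{sec}
g_0=\sum_{j=1}^{n-1}\frac{w_j^2}{g_j},\qquad\mbox{where}\quad g_j=\nu-p_j.
\end{equation}

From now on let $\lambda>d_i$; the other case is obtained by changing the signs
of $\nu$ and of all $p_j$. Since no pole lies in $(d_i,\lambda]$, we have
$g_1,\ldots,g_{n-1}>0$, and then $g_0>0$ by (\ref{sec}).

Algorithm \ref{alg} spells out the method of \cite[Algorithm 1 and
Remark 1]{JS15}, with the bisection of \cite[Algorithm 3]{JSB15}. Hats denote
computed quantities, and the superscript $(d)$ marks doubled precision.

\begin{algorithm}[ht]
\caption{Computation of a root $\lambda>d_i$}\label{alg}
\begin{enumerate}
\item Compute $\hat\alpha^{(d)}$ and $\hat\zeta_j^{(d)}$ from (\ref{data}) in
doubled precision, using Horner's rule for $u(d_j)$ and the product
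$\prod_{k\neq j}(d_j-d_k)$ for $v'(d_j)$. Round them to $\hat\alpha$ and
$\hat\zeta_j$.

\item Evaluate (\ref{pw}) in standard precision. Obtain $\hat p_0$ from
(\ref{b}) as follows:

(a) if $K_b\not\gg1$, use $\hat\alpha$, $\hat\zeta_j$ and standard precision;

(b) if $K_b\gg1$, use $\hat\alpha^{(d)}$, $\hat\zeta_j^{(d)}$ and doubled
precision, and round the result.

\item In standard precision, with $j$ ranging over $1,\ldots,n-1$, set
\[
l=\max_j\hat p_j,\qquad
r=\max\Big\{\max_j(\hat p_j+|\hat w_j|),\ \hat p_0+\sum_j|\hat w_j|\Big\}.
\]
While the midpoint $t$ of $[l,r]$ satisfies $r-l>4\eps t$, evaluate
\[
F(t)=(\hat p_0-t)+\sum_j\frac{\hat w_j^2}{t-\hat p_j},
\]
and set $l=t$ if the result is positive, $r=t$ if it is negative, and either
if it is zero.

\item Take an endpoint $\hat\nu$ of the last interval, and return
$\hat\lambda=fl(d_i+1/\hat\nu)$.
\end{enumerate}
\end{algorithm}

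\begin{remark}
The quantity $K_b$ is defined in (\ref{Kb}) below. The threshold between (a)
and (b) plays no role in the proof. When one of the conditions (\ref{C}) fails
badly, \cite[Remarks 1 and 3]{JSB15} suggest recomputing the root with another
shift. These remedies are not invoked under (\ref{C}), and the examples in
Section \ref{sec:ex} remain valid however they are implemented.
\end{remark}

\section{Accuracy of the algorithm}\label{sec:acc}

We work in the model of \cite{JS15}. The $a_k$ and $d_j$ are floating-point
numbers, and there is no overflow or underflow. Each operation has relative
error at most $\eps=2^{-53}$, or at most $\eps^2$ in doubled precision. As in
\cite{JS15}, all bounds are of first order: products of relative errors and
terms $O(n\eps^2)$ are neglected, while $\eps^2$ times a condition number is
kept. Below, ``error'' always means the modulus of the relative error.

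The standing hypotheses of \cite[Theorem 2]{JS15} are that, for all $j$,
\begin{equation}\label{H1}
cond(u,d_j)=\frac{\sum_k|a_k||d_j|^{n-k}}{|u(d_j)|}\leq\frac1\eps,\qquad
K_\alpha=\frac{|a_1|+\sum_k|d_k|}{|\alpha|}\leq\frac1\eps.
\end{equation}

\subsection{Accuracy of $A$}\label{sec:A}

In Horner's rule each monomial undergoes at most $2n$ roundings
\cite[\S5.1]{Hig02}. Hence the computed $u(d_j)$ has error at most
$2n\,cond(u,d_j)\eps^2\leq2n\eps$. The square root halves this, and the other
operations contribute $O(n\eps^2)$. So the errors of $\hat\zeta_j^{(d)}$ and
$\hat\zeta_j$ are at most $n\eps$ and $(n+1)\eps$, respectively. Since $\alpha$
is a sum of $n$ numbers, the error of $\hat\alpha$ is at most
$(n-1)K_\alpha\eps^2+\eps\leq n\eps$.

\subsection{Accuracy of $A_i^{-1}$}\label{sec:Ai}

In (\ref{pw}), each $\hat p_j$ takes at most two operations, and each
$\hat w_j$ takes at most three operations and two of the $\hat\zeta_k$. Their
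errors are thus at most $2\eps$ and $(2n+5)\eps$.

The cancellation in (\ref{b}) is measured by\footnote{This agrees with the
definition in \cite{JS15}, since the terms with $j<i$ are positive and those
with $j>i$ are negative.}
\begin{equation}\label{Kb}
K_b=\frac{|d_i|+|\alpha|+\sum_{j\neq i}\zeta_j^2/|d_j-d_i|}
{\big|d_i-\alpha+\sum_{j\neq i}\zeta_j^2/(d_j-d_i)\big|}.
\end{equation}
Suppose that (\ref{b}) is evaluated with precision $e$, and that the data bring
errors at most $\rho$ into $\alpha$ and $\zeta_j^2$, $j\neq i$, and at most
$\rho'$ into $\zeta_i^2$. Each of the $n$ terms in parentheses undergoes at most
three roundings of its own and $n-1$ additions. The error of the result is
therefore at most
\begin{equation}\label{errb}
\big(\rho+(n+2)e\big)K_b+\rho'+2e.
\end{equation}
In case (a) we take $e=\eps$ and $\rho=\rho'=(2n+2)\eps$. In case (b) we take
$e=\eps^2$, $\rho'=2n\eps$ and $\rho=\kappa_{\hat A_i}^{(d)}\eps^2$, which is
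by definition the largest of the errors of $\hat\alpha^{(d)}$ and
$(\hat\zeta_j^{(d)})^2$, $j\neq i$. For this case \cite[Theorem 2]{JS15} also
assumes
\begin{equation}\label{H2}
K_b\leq\frac1\eps,\qquad \kappa_{\hat A_i}^{(d)}K_b\leq\frac1\eps.
\end{equation}
Then (\ref{errb}) is at most $(3n+3)\eps$, and the final rounding adds $\eps$.
We have proved the following.

\begin{lemma}\label{L1}
Assume (\ref{H1}), and in case (b) also (\ref{H2}). Then the errors of
$\hat w_1,\ldots,\hat w_{n-1}$ are at most $(2n+5)\eps$, and the errors of
$\hat p_0,\ldots,\hat p_{n-1}$ are at most $\kappa\eps$, where
\[
\kappa=(3n+4)K_b+2n+4\quad\mbox{in case (a)},\qquad
\kappa=3n+4\quad\mbox{in case (b)}.
\]
\end{lemma}

\subsection{Accuracy of the roots}\label{sec:roots}

Every test point $t$ lies strictly inside $[l,r]$, so $t>\hat p_j$ for
$j\geq1$. Each term of the sum in $F(t)$ undergoes three roundings and at most
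$n-2$ additions. The last addition does not affect the sign, and neither does
division by the rounding factor of $\hat p_0-t$. Thus the computed $F(t)$ has
the sign of
\begin{equation}\label{Ft}
\tilde F=\sum_{j=1}^{n-1}\frac{\tilde w_j^2}{t-\hat p_j}-(t-\hat p_0),
\end{equation}
where $\tilde w_j^2$ differs from $\hat w_j^2$ by at most $n+2$ rounding
factors, which depend on $t$. By Lemma \ref{L1}, $\tilde w_j$ approximates $w_j$
with error at most $(\frac52n+6)\eps$, and the computed $\sum_j|\hat w_j|$
approximates $\sum_j|w_j|$ with error at most $(3n+3)\eps$. Both bounds are at
most
\[
\eta=(3n+5)\eps.
\]
For $n=2$ the only weight is $w_1=1/\zeta_1$, computed with error at most
$4\eps$, so $\eta=6\eps$ will also do.

\begin{lemma}\label{L2}
Under the assumptions of Lemma \ref{L1},
\[
|\hat\nu-\nu|\leq\Delta+5\eps\nu,\qquad\mbox{where}\quad
\Delta=\max_{0\leq j\leq n-1}\big(|\hat p_j-p_j|+\eta g_j\big).
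\]
\end{lemma}

\begin{proof}
Compare (\ref{Ft}) with (\ref{sec}) term by term. If $t>\nu+\Delta$, then
$t-\hat p_j>(1+\eta)g_j$ for all $j\geq0$, so
\[
\tilde F<\sum_{j=1}^{n-1}\frac{(1+\eta)^2w_j^2}{(1+\eta)g_j}-(1+\eta)g_0=0.
\]
If $t<\nu-\Delta$, then $t-\hat p_j<(1-\eta)g_j$ for all $j\geq0$, and in the
same way $\tilde F>0$. Hence bisection preserves the inequalities
\begin{equation}\label{inv}
l\leq\nu+\Delta,\qquad r\geq\nu-\Delta-\eps\nu.
\end{equation}

They also hold at the start. For $l$ this follows from $p_j<\nu$. For $r$, note
that by (\ref{sec}) either $g_k\leq|w_k|$ for some $k\geq1$, or else
$g_0\leq\sum_j|w_j|$, in which case we put $k=0$. Before its last rounding, the
corresponding candidate for $r$ is at least
$\hat p_k+(1-\eta)g_k\geq\nu-\Delta$.

The claim now follows from (\ref{inv}) and the stopping rule.
\end{proof}

To state the result, put
\[
K=K_\mu K_p,\qquad K_\mu=\frac{|\mu|}{|\lambda|},\qquad
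K_p=\max\Big\{1,\ \max_{0\leq j\leq n-1}\frac{|p_j|}{|\nu|}\Big\}.
\]
The first condition in (\ref{C}) gives $K_p=1$, because the $p_j$ are entries
of $A_i^{-1}$. The second gives $2|\mu|\leq|\mu|+|d_i|+|\lambda|\leq4|\lambda|$.
So (\ref{C}) implies $K\leq2$.

\begin{theorem}\label{T2}
Assume (\ref{H1}), and in case (b) also (\ref{H2}). Let $\lambda\neq0$, and let
$\hat\lambda=\lambda(1+\kappa_\lambda\eps)$ be computed by Algorithm \ref{alg}.
Then
\begin{equation}\label{new}
|\kappa_\lambda|\leq
\begin{cases}
K\,[(3n+4)K_b+8n+20]+1&\mbox{in case (a)},\\
K\,(9n+20)+1&\mbox{in case (b)}.
\end{cases}
\end{equation}
If (\ref{C}) holds, or more generally if $K\leq\max\{2,\sqrt n\}$, then the
bounds of \cite[Theorem 2]{JS15} follow:
\begin{equation}\label{old}
|\kappa_\lambda|\leq
\begin{cases}
3\sqrt n\,[(3n+6)K_b+2n+7]+3.18n(\sqrt n+1)+4&\mbox{in case (a)},\\
(6n+21)\sqrt n+3.18n(\sqrt n+1)+4&\mbox{in case (b)}.
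\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Since $|p_j|\leq K_p\nu$ and $g_j\leq2K_p\nu$, Lemma \ref{L1} gives
$\Delta\leq K_p(\kappa\eps+2\eta)\nu$. Lemma \ref{L2} and the two roundings in
step 4 then give
\[
|\hat\lambda-\lambda|\leq
\big(K_p(\kappa\eps+2\eta)+6\eps\big)|\mu|+\eps|\lambda|,
\]
which implies (\ref{new}).

It remains to compare constants. The two bounds in (\ref{old}) are
$3\sqrt n(3n+6)K_b+P_n$ and $P_n$, where $P_n=(9.18n+21)\sqrt n+3.18n+4$.
As $K\leq3\sqrt n$, it suffices to check $K(9n+20)+1\leq P_n$. This is evident
for $K\leq\sqrt n$, which leaves $K\leq2$ and $n\leq3$. For $n=3$ we have
$95<P_3$. For $n=2$, the choice $\eta=6\eps$ lowers the constant $20$ in
(\ref{new}) to $10$, and $57<P_2$.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

The following examples can be checked by hand. They show that (\ref{old}) can
fail when just one of the conditions (\ref{C}) is dropped. In each of them,
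step 1 produces identical data for two polynomials $u_+$ and $u_-$. The
eigenvalue routine of \cite{JS15} receives only these data, so it returns the
same roots for both, whichever shifts it uses. Doubled precision is taken to be
binary arithmetic with 106 to 113 significant bits and rounding to nearest, and
$M=2^{120}$.

\begin{example}
Let
\[
u_\pm(x)=x^4+2Mx^3\pm3Mx^2-2Mx,\qquad (d_1,d_2,d_3)=(1/M,\,-1/M,\,-M).
\]
The successive values computed by Horner's rule are
\[
\begin{array}{c|rrrr}
d_1&2M&\pm3M&-2M&-2\\
d_2&2M&\pm3M&-2M&2\\
d_3&M&-M^2&M^3&-M^4
\end{array}
\]
because in every inexact addition one summand is at most $3/M$ times the other
in modulus, and is lost. The last column is the same for both polynomials, and
so is $a_1$.

The exact values $u_\pm(d_j)$ have the signs shown in the last column, so the
roots are real and simple, and the $d_j$ interlace them. The numbers
$cond(u_\pm,d_j)$ are approximately $1,1,3$. Further, $\alpha=-M$,
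$K_\alpha\approx3$ and $(\zeta_1^2,\zeta_2^2,\zeta_3^2)\approx(1,1,M^2)$. For
the largest root we have $i=1$, $|d_1|+|\mu|=|\lambda_1|$, and
\[
K_b\approx\frac{M+M/2+M}{|M-M/2-M|}=5.
\]
Thus (\ref{H1}) and the second condition in (\ref{C}) hold, and we are in case
(a). However, $u_\pm(x)/(Mx)=x^3/M+2x^2\pm3x-2$, so $\lambda_1\approx1/2$ for
$u_+$ and $\lambda_1\approx2$ for $u_-$. For one of the two polynomials the
error exceeds $1/2$. Here $K_p$ is of order $M$.
\end{example}

\begin{example}
Let
\[
u_\pm(x)=x^2-5x\pm1/M,\qquad d_1=1.
\]
Horner's rule returns $-4$ for both polynomials. We have $\alpha=4$,
$K_\alpha=3/2$, $cond(u_\pm,1)\approx3/2$ and $K_b=5/3$. The roots are
$\lambda_1\approx5$ and $\lambda_2\approx\pm1/(5M)$. Since $\lambda_2$ is the
root nearest to $d_1$, it satisfies the first condition in (\ref{C}). But its
sign differs for $u_+$ and $u_-$, so for one of them the error is at least $1$.
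Here $K_\mu$ is of order $M$.
\end{example}

\end{document}
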